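# Lifting nonlinear models without Gaussian regressors: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thrampoulidis and Rawat showed that least squares in a lifted space recovers a signal observed through an unknown even link, provided the regressors are iid Gaussian. We determine which regressors make this method work. Let them be any deterministic isotropic family of real or complex vectors of equal norm, and let the signal be typical. We prove that the lifted program is stably consistent for all regular links if and only if a normalized frame potential $\kappa$ tends to zero and the regressors have no approximate symmetry. Under any fixed spectral gap, the squared error is at most $\kappa$ times a power of $\log(2/\kappa)$. A matching lower bound of order $\kappa$ holds for each individual design with $\kappa\gtrsim1/n$. The upper bound contains no dimensional factor and needs no incoherence. As an application, we characterize the supports for which lifting recovers a typical object from a single Fourier pattern.

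## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We want to estimate the direction of $x_0\in\mathbb F^n$ from
$$y_i=f_i(|a_i^*x_0|)+e_i,\qquad i=1,\dots,m.\tag{1}$$
The $f_i$ are independent copies of an unknown, possibly random link $f$. The perturbation $e$ may depend on everything else. Over $\mathbb R$, this is the single-index model with an even link. Examples include intensities, quantized magnitudes and Poisson counts.

Our regressors are deterministic. We call $a_1,\dots,a_m$ a *design* if
$$\frac1m\sum_i a_ia_i^*=I,\qquad a_i=\sqrt n\,u_i,\qquad |u_i|=1.\tag{2}$$
The signal is $x_0=g/\sqrt n$, where $g$ is standard Gaussian in $\mathbb F^n$ and independent of the $f_i$. Its direction $x=g/|g|$ is uniform, so our results concern most signals. Some such restriction is unavoidable: for Fourier regressors, all coordinate vectors produce the same data.

### 1.1 Prior art

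For Gaussian regressors, least squares and the Lasso estimate $x_0$ up to scale without knowing the link [1, 2]. For even links that scale is zero. Thrampoulidis and Rawat [3] therefore proposed the program
$$\widehat X\in\arg\min\Big\{\sum_i\big(y_i-\operatorname{tr}((a_ia_i^*-I)X)\big)^2:\ X\succeq0,\ \operatorname{tr}X\le\tilde\mu\Big\},\tag{3}$$
with an optional structural constraint. The relevant coefficient of the link is
$$\mu=\operatorname{Cov}\big(f(|\gamma|),|\gamma|^2\big)\big/\operatorname{Var}(|\gamma|^2),$$
where $\gamma$ is standard Gaussian in $\mathbb F$. For real iid Gaussian regressors, unstructured signals and $\tilde\mu=\mu>0$, they obtain a Frobenius error of order $\sqrt{n/m}$.

**What if the regressors are not Gaussian?** Their proof uses independence between measurements, and independence of the components of $a_i$ along and across $x_0$. A Fourier matrix has neither property. Nothing in the program itself refers to Gaussianity, so we ask: *for which designs does lifting work, and what replaces $n/m$?*

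### 1.2 Our contribution

We answer both questions. We measure the error by
$$\theta:=1-x^*\widehat Xx/\tilde\mu\in[0,1],\qquad\text{which satisfies}\qquad \theta^2\le\|\widehat X/\tilde\mu-xx^*\|_F^2\le2\theta.$$
The leading unit eigenvector $\hat x$ of $\widehat X$ also obeys $1-|\hat x^*x|^2\le2\theta$.

Consider a sequence of designs with $n\to\infty$. We say that *lifting is consistent* if $\mathbb E\theta\to0$ for every regular link with $\mu>0$ (Sec. 2.2.2), every $\tilde\mu\in(0,\mu]$, all perturbations with $\mathbb E\frac1m\sum e_i^2\to0$, and every measurable choice of minimizer. Define the normalized frame potential
$$\kappa:=\frac n{m^2}\sum_{i,j}|u_i^*u_j|^4.\tag{4}$$

**Characterization.** Lifting is consistent if and only if $\kappa\to0$ and no nontrivial isometry approximately fixes most of the lines $\mathbb Fu_i$ (Thm. 2.2).

**Error guarantees.** The absence of such an isometry is quantified by a spectral gap. For any fixed gap, $\tilde\mu<\mu$ and $e=0$, we prove
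$$\mathbb E\theta\lesssim\kappa\log^C(2/\kappa)$$
(Thm. 2.3). For one fixed polynomial link, every design with $\kappa\gtrsim1/n$ has $\mathbb E\theta\gtrsim\kappa$ (Thm. 2.4). So $\kappa$ replaces $n/m$. For normalized real Gaussian vectors, the expression (4) has mean about $n/m+3/n$.

**Remark 1 (Scope).** The designs may contain nearly parallel vectors, their gap may be an arbitrarily small constant, and $m$ may be proportional to $n$. We do assume (2), and we claim no gain from sparsity. A symmetry obstructs every estimator, whereas the necessity of $\kappa\to0$ is a statement about (3).

### 1.3 Relevant literature and outlook

Moving the randomness from the design to the direction goes back to Hall and Li [4]. Leeb [5] and Steinberger and Leeb [6] treat conditional second moments, which are the ones relevant to lifting. Their results are at the population level. They require a density and moment conditions under which inner products fluctuate on the Gaussian scale.

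For the quadratic link, PhaseLift [7] has been analyzed for random samples from spherical or unitary designs [8, 9] and for random coded diffraction patterns [10]. Huang and Li [11] recently proved exact recovery of any fixed signal from $O(\log n)$ random masks. Closest to our setting, Dudeja and Bakhshizadeh [12] take a Gaussian signal and a randomly subsampled Hadamard matrix. They prove universality for a bounded number of linearized message-passing steps. These works treat particular ensembles and do not characterize the good designs.

Graph connectivity is known to govern stability in other phase retrieval problems [13, 14]. The spectral gap of the squared Gram matrix appears in frame scaling [15]. The influence of support shape on Fourier phase retrieval was observed by Fienup [16].

Our proof uses a matrix barrier in the tradition of [17]. The idea of avoiding a factor $\log n$ by a small $\ell_2$ change of random weights appears, for independent weights, in Reis and Rothvoss [18]. Here all $m$ weights are functions of the same $n$-dimensional vector. Our main step is to construct the correction so that it depends smoothly on that vector.

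Unequal norms, structured signals and the optimal dependence on the gap remain open.

**Notation.** Write $\operatorname{av}_i=\frac1m\sum_i$. On $\mathbb F^m$ we use $\langle p,p'\rangle=\operatorname{av}_i\bar p_ip_i'$ and its norm $\|\cdot\|$. Products and functions of such vectors are entrywise. Unnormalized Euclidean norms are written $|\cdot|$. Put
$$G_{ij}=u_i^*u_j,\quad Ah=(a_i^*h)_i,\quad z=Ax_0,\quad q(X)=(a_i^*Xa_i)_i,\quad \mathcal AX=q(X)-\operatorname{tr}X.$$
By (2), $A$ is an isometry, $\langle1,q(X)\rangle=\operatorname{tr}X$, and $n\operatorname{av}_j|G_{ij}|^2=1$. Hence $\|X\|_F\le\operatorname{tr}X\le\|q(X)\|$ for $X\succeq0$.

Let $\kappa_i=n\operatorname{av}_j|G_{ij}|^4$, so that $\kappa=\operatorname{av}_i\kappa_i$ and $\max(1/n,n/m)\le\kappa_i\le1$. Let $\ell=\log(2/\kappa)$. Constants $c,C>0$ may change from line to line.

**Organization.** Sec. 2 states the results and Sec. 3 proves the upper bound. The appendices contain the remaining proofs.

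## 2 Error bounds for deterministic regressors

### 2.1 An example: Fourier magnitudes

Suppose an object is supported on a known set $\Omega\subset\mathbb Z_N^d$ of size $n$. We observe its Fourier magnitudes through an unknown link, so $a_k=(e^{2\pi\mathrm i\,k\cdot p/N})_{p\in\Omega}$ for $k\in\mathbb Z_N^d$. Define the additive energy and the largest self-overlap by
$$\operatorname{en}(\Omega)=\#\{p\in\Omega^4:p_1+p_2=p_3+p_4\},$$
$$\operatorname{ov}(\Omega)=\frac1n\max\Big\{\max_{v\ne0}|\Omega\cap(\Omega+v)|,\ \max_v|\Omega\cap(v-\Omega)|\Big\}.$$

**Theorem 2.1 (Fourier magnitudes).** *As $n\to\infty$, lifting is consistent if and only if $\operatorname{en}(\Omega)=o(n^3)$ and $\limsup\operatorname{ov}(\Omega)<1$. Whenever $\operatorname{ov}(\Omega)<1$, Thm. 2.3 applies with $\kappa=\operatorname{en}(\Omega)/n^3$, $\delta=1-\operatorname{ov}(\Omega)$ and $\alpha=0$.*

No masks are involved, and the support need not be random. The energy condition favors scattered supports. It excludes solid boxes in fixed dimension.

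### 2.2 General result

#### 2.2.1 Geometric parameters

**Definition 1 (Hidden symmetry).** A sequence of designs has a *hidden symmetry* if, along a subsequence, there are linear or conjugate-linear isometries $O$ of $\mathbb F^n$ with
$$\operatorname{av}_i|u_i^*Ou_i|\to1\qquad\text{and}\qquad\limsup\mathbb E|x^*Ox|<1.$$

To quantify this, let $P_{ij}=\frac nm|G_{ij}|^2$, a symmetric stochastic matrix. If $\mathbb F=\mathbb C$, also let $P'_{ij}=\frac nmG_{ij}^2$. This Hermitian matrix detects the conjugate, or twin-image, ambiguity.

**Definition 2 (Gap).** Let $\delta\in(0,1]$ and $\alpha\in[0,\frac12]$. A design has *gap $(\delta,\alpha)$* if there is $S\subset[m]$ with $|S|\ge(1-\alpha)m$ such that, for all $r\in\mathbb F^m$,
$$\langle r,(I-P)r\rangle\ge\delta\min_{c\in\mathbb F}\|1_S(r-c)\|^2,\qquad \langle r,(I-P')r\rangle\ge\delta\|1_Sr\|^2.\tag{5}$$
The second inequality is required only if $\mathbb F=\mathbb C$.

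For $\alpha=0$, these conditions say that $\lambda_2(P)$ and $\lambda_1(P')$ are at most $1-\delta$. For instance, a union of $k\ge2$ real mutually unbiased bases has gap $(1-1/k,0)$ and $\kappa\le1/k+1/n$.

#### 2.2.2 Model parameters

Let $F(t)=\mathbb Ef(t)$. The link is *regular* with constant $K\ge1$ if, for every $t\ge0$, each of the following is at most $K(1+t)^K$:

- $|F(t)|$;
- the total variation of $F$ on $[0,t]$;
- the sub-exponential norm of $f(t)-F(t)$.

Polynomials, finite quantizers and Poisson counts with mean $t^2$ are regular.

#### 2.2.3 Main results

**Theorem 2.2 (Characterization).** *For a sequence of designs with $n\to\infty$, lifting is consistent if and only if $\kappa\to0$ and there is no hidden symmetry.*

**Theorem 2.3 (Upper bound).** *Suppose the design has gap $(\delta,\alpha)$, the link is regular, and $\mu\ge(1+\sigma)\tilde\mu>0$ for some $\sigma\in(0,1]$. Then*
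$$\mathbb E\theta\le\Big(\frac{C\ell}{\sigma\delta}\Big)^{C}\kappa+\frac{C\,\mathbb E\|e\|^2}{\sigma\delta}+C\sqrt\alpha,\tag{6}$$
*where $C$ depends only on $K$ and $\tilde\mu$.*

Thus a lower bound on $\mu$ is enough to tune the program.

**Theorem 2.4 (Lower bound for every design).** *Let $f(t)=7t^2-t^4$ if $\mathbb F=\mathbb R$, and $f(t)=5t^2-t^4$ if $\mathbb F=\mathbb C$, so that $\mu=1$. Let $e=0$ and $\tilde\mu\in(0,1]$. There are $c,C>0$, depending only on $\tilde\mu$, such that every design with $\kappa\ge C/n$ satisfies $\mathbb E\theta\ge c\kappa$.*

## 3 Technical results and proofs

Throughout this section the design has gap $(\delta,\alpha)$, and $\epsilon:=\delta/36$. A function on $\mathbb F$ is *radial* if it depends only on the modulus.

### 3.1 A general bound on weighted quadratic forms

The following estimate takes the place of the width computations in [3].

**Proposition 3.1.** *Let $L\ge1$. Let $\phi:\mathbb F\to[-L,L]$ be radial and $L$-Lipschitz, with $\mathbb E\phi(\gamma)\le-1$ and $\mathbb E|\gamma|^2\phi(\gamma)\le0$. There is a random variable $\Delta\ge0$ with $\mathbb E\Delta^2\le(CL\ell/\delta)^C\kappa$, for an absolute $C$, such that*
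$$\langle\phi(z),q(W)\rangle\le-2\epsilon\operatorname{tr}W+(\Delta+6\delta\sqrt\alpha)\|q(W)\|$$
*for all $W\succeq0$ with $Wx=0$.*

We prove it in Sec. 3.3. We also need two simpler lemmas, proved in Appendix B.

**Lemma 3.2 (Second moments).** *Let $\eta$ be real and radial, with polynomial growth.*

*(a) $\operatorname{Var}(\operatorname{av}_i\eta(z_i))\le\operatorname{Var}(\eta(\gamma))/n$.*

*(b) Suppose $\mathbb E|\gamma|^2\eta(\gamma)=0$. Let $p(\gamma)=\gamma\eta(\gamma)$, and let $p_3$ be its Hermite component of degree three. Then*
$$\kappa\,\mathbb E|p_3(\gamma)|^2\le\mathbb E\big|\operatorname{av}_ip(z_i)a_i\big|^2\le\kappa\,\mathbb E|p(\gamma)|^2.$$

**Lemma 3.3 (Noise of the link).** *For a regular link, let $\chi_i=f_i(|z_i|)-F(|z_i|)$. For $\vartheta\in(0,1]$, the variable*
$$\Xi=\sup_{W\succeq0}\big\{\langle\chi,q(W)\rangle-\vartheta\operatorname{tr}W-\vartheta\|q(W)\|^2\big\}$$
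*satisfies $\mathbb E\Xi\le(C\ell/\vartheta)^C\kappa$, where $C$ depends only on $K$.*

### 3.2 Proof of Theorem 2.3

Rescale so that $\tilde\mu=1$. Since $\theta\le1$, we may assume $\kappa\le c\sigma\delta$ and $\mathbb E\|e\|^2\le1$.

*Decomposition.* Put $h=(I-xx^*)\widehat Xx$ and $W=(I-xx^*)\widehat X(I-xx^*)$. Then
$$V:=\widehat X-xx^*=-\theta xx^*+hx^*+xh^*+W.$$
Feasibility gives $hh^*\preceq W$ and $|h|^2\le\operatorname{tr}W\le\theta$. With $\hat z=Ax=z/|x_0|$, we have
$$\mathcal AV=-\theta|\hat z|^2+2\operatorname{Re}(\bar{\hat z}\,Ah)+q(W)+(\theta-\operatorname{tr}W).\tag{7}$$

Let $\eta(\gamma)=F(|\gamma|)-|\gamma|^2-c_*$, with $c_*$ chosen so that $\mathbb E|\gamma|^2\eta(\gamma)=0$. Then
$$\mathbb E\eta(\gamma)=-(\mu-1)\operatorname{Var}(|\gamma|^2)\le-\sigma.$$
Set $\tau=\eta(z)+\chi$ and $e'=e+|z|^2-|\hat z|^2$. The residual $y-\mathcal A(xx^*)$ equals $\tau+e'$ plus a constant, and constants are orthogonal to $\mathcal AV$. Optimality therefore gives
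$$\|\mathcal AV\|^2\le2\langle\tau+e',\mathcal AV\rangle,\qquad\text{hence}\qquad\tfrac14\|\mathcal AV\|^2\le\langle\tau,\mathcal AV\rangle+\|e'\|^2.\tag{8}$$

Define
$$b=\operatorname{av}_i\tau_iz_ia_i,\qquad \Gamma=|b|+|\langle\tau,|z|^2\rangle|+|\langle\tau,1\rangle-\mathbb E\eta(\gamma)|.$$
Given $g$, the $\chi_i$ are independent and centered, so they contribute at most $Cn/m$ to $\mathbb E\Gamma^2$. With Lemma 3.2, this gives $\mathbb E\Gamma^2\le C\kappa$. By (7),
$$\langle\tau,\mathcal AV\rangle\le(\theta-\operatorname{tr}W)\,\mathbb E\eta(\gamma)+(1+|x_0|^{-2})\Gamma\sqrt\theta+\langle\tau,q(W)\rangle.\tag{9}$$

*A Lipschitz majorant.* Choose $R=C\sqrt\ell\ge1$ so that $\mathbb E(1+|\gamma|)^{2K+4}1_{\{|\gamma|>R\}}\le\kappa$. Viewing $\eta$ as a function of the modulus, set
$$\eta_R(t)=\eta(\min(t,R)),\qquad\eta^+(t)=\sup_{t'\ge0}\{\eta_R(t')-\Lambda|t-t'|\}.$$
The sup norm and variation of $\eta_R$ are at most $D=CR^{K+2}$. The function $\eta^+\ge\eta_R$ is $\Lambda$-Lipschitz and bounded by $D$.

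The difference $\eta^+(t)-\eta_R(t)$ is at most the variation of $\eta_R$ within distance $2D/\Lambda$ of $t$. Hence $\int_0^\infty(\eta^+-\eta_R)\le4D^2/\Lambda$. Taking $\Lambda=CD^2/(\sigma\epsilon)$ gives
$$\mathbb E\big[(1+|\gamma|^2)\,|\eta^+-\eta|(\gamma)\big]\le CD^2/\Lambda+C\kappa\le\sigma\epsilon.$$
So Proposition 3.1 applies to $\phi=\eta^+/\sigma-\epsilon$, with $L\le(C\ell/(\sigma\delta))^C$. Since $q(W)\ge0$,
$$\langle\eta(z),q(W)\rangle\le-\sigma\epsilon\operatorname{tr}W+(\Delta_1+6\sigma\delta\sqrt\alpha)\|q(W)\|.\tag{10}$$
Here $\Delta_1=\sigma\Delta+\|(\eta-\eta_R)(z)\|$ satisfies $\mathbb E\Delta_1^2\le(C\ell/(\sigma\delta))^C\kappa$.

*Controlling $q(W)$.* We now work on the event $|x_0|\ge\frac12$, whose complement has probability at most $4/n\le4\kappa$. On this event, $e'-e$ has mean square at most $C/n$. Because $|Ah|^2\le q(W)$ entrywise,
$$2|\hat z||Ah|\le4R|Ah|+\tfrac12q(W)+2|\hat z|^21_{\{|z|>R\}}.$$
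Also $\theta|\hat z|^2\le2R\theta|\hat z|+|\hat z|^21_{\{|z|>R\}}$ and $\|\hat z\|=1$. Solving (7) for $q(W)$ and taking norms yields
$$\|q(W)\|\le2\|\mathcal AV\|+12R\sqrt\theta+24T_R,\qquad T_R:=\big\||z|^21_{\{|z|>R\}}\big\|.\tag{11}$$
Note that $\mathbb ET_R^2\le\kappa$.

*Conclusion.* Combining (8)–(10) with Lemma 3.3 gives
$$\tfrac14\|\mathcal AV\|^2+\sigma\epsilon\theta\le\|e'\|^2+5\Gamma\sqrt\theta+(\Delta_1+6\sigma\delta\sqrt\alpha)\|q(W)\|+\Xi+\vartheta\theta+\vartheta\|q(W)\|^2.$$
Use $5\Gamma\sqrt\theta\le7\Gamma^2/\vartheta+\vartheta\theta$ and $\Delta_1\|q(W)\|\le\Delta_1^2/\vartheta+\vartheta\|q(W)\|^2$. Take $\vartheta=c\sigma\epsilon/R^2$. By (11),
$$2\vartheta\theta+2\vartheta\|q(W)\|^2\le\tfrac14\|\mathcal AV\|^2+\tfrac12\sigma\epsilon\theta+T_R^2.$$
It follows that
$$\tfrac12\sigma\epsilon\theta\le\|e'\|^2+\Xi+T_R^2+(7\Gamma^2+\Delta_1^2)/\vartheta+6\sigma\delta\sqrt\alpha\,\|q(W)\|.$$
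Finally, (8) gives $\|\mathcal AV\|\le2\|\tau+e'\|$. Inequality (11) is also valid with $R=1$, so the expectation of $\|q(W)\|$ on our event is at most $C$. Taking expectations proves (6). ∎

### 3.3 Controlling the weighted quadratic form

We first bound the expectation of the form on matrices that vary smoothly with $g$. We then construct one smooth matrix that controls the form on all $W$ at once.

Identify $\mathbb F^n$ with $\mathbb R^n$ or $\mathbb R^{2n}$, scaled so that $g$ has iid $N(0,1)$ coordinates. Gradients refer to these coordinates, and $|\nabla Y|^2$ sums the squared moduli of all partial derivatives of all entries. Let $\omega=1_{S^c}+\alpha\in\mathbb R^m$, so $\|\omega\|\le2\sqrt\alpha$.

#### 3.3.1 First step: smooth matrices

**Lemma 3.4.** *Let $\phi$ be as in Proposition 3.1. Let $Y(g)$ be a Lipschitz matrix-valued map with $n$ rows, and let $X=YY^*$. For $t\in(0,1]$, put*
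$$B=\{i:\kappa_i>t\},\qquad \mathcal R=t^{1/4}\,\mathbb E|\nabla Y|^2+\mathbb E\langle1_B,q(X)\rangle.$$
*Then*
$$\mathbb E\big[\langle\phi(z)-3\delta\omega,q(X)\rangle+3\epsilon\operatorname{tr}X-4\epsilon\,x^*Xx\big]\le5L^2\mathcal R/\epsilon.$$

The reason is that $a_i^*Y$ is nearly affine in $z_i$ for most $i$. If the intercepts are small, the gap forces the slopes to be nearly equal, and then $Y$ points along $x$.

#### 3.3.2 Second step: a barrier

Let $\mathcal H$ be the space of pairs $(p,Z)$ with $p\in\mathbb R^m$ and $Z$ Hermitian, with squared norm $\|p\|^2+\|Z\|_F^2$. Define
$$\mathcal BX=(q(X),X),\qquad\text{so that}\qquad\mathcal B^*(p,Z)=\operatorname{av}_ip_ia_ia_i^*+Z.$$

**Lemma 3.5.** *Let $\xi(g)\in\mathcal H$ be bounded and $2L/\sqrt n$-Lipschitz, and let $\beta=2\ell/\epsilon$. There is a bounded Lipschitz Hermitian map $Y(g)$ such that $X=Y^2$ and $M=\mathcal B^*(\mathcal BX-\xi)$ satisfy, almost everywhere,*
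$$M\succ0,\qquad\operatorname{tr}(MX)\le\tfrac\epsilon2\operatorname{tr}X+\kappa,\qquad|\nabla Y|^2\le96L^2\beta^2\big(\operatorname{tr}X+\|\mathcal BX\|^2\big).$$

Both lemmas are proved in Appendix B.

*Proof of Proposition 3.1.* Let $\tilde x=x_0/\max(1,|x_0|)$ and
$$\xi=\big(\phi(z)-3\delta\omega,\ \ 2\epsilon I-4\epsilon\tilde x\tilde x^*\big).$$
This map is bounded and $2L/\sqrt n$-Lipschitz. Take $Y,X,M$ from Lemma 3.5, and put $Q^2=\mathbb E\|\mathcal BX\|^2$.

Markov's inequality gives $|B|\le m\kappa/t$, so $\mathbb E\langle1_B,q(X)\rangle\le Q\sqrt{\kappa/t}$. Also $\mathbb E(1-|\tilde x|^2)^2\le2/n\le2\kappa$, so replacing $x$ by $\tilde x$ in Lemma 3.4 costs at most $4\epsilon Q\sqrt{2\kappa}$. Hence
$$\mathbb E\langle\xi,\mathcal BX\rangle+\epsilon\,\mathbb E\operatorname{tr}X\le\frac{6L^2}\epsilon\Big(t^{1/4}\mathbb E|\nabla Y|^2+Q\sqrt{\kappa/t}\Big).$$
Since $\langle\xi,\mathcal BX\rangle=\|\mathcal BX\|^2-\operatorname{tr}(MX)$, the left side is at least $Q^2+\frac\epsilon2\mathbb E\operatorname{tr}X-\kappa$.

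Choose $t^{1/4}=\epsilon^2/(1152L^4\beta^2)$. The gradient term on the right is then at most $\frac\epsilon2(\mathbb E\operatorname{tr}X+Q^2)$. Therefore
$$\tfrac12Q^2\le\kappa+\frac{6L^2}{\epsilon}Q\sqrt{\kappa/t},\qquad\text{and so}\qquad Q^2\le\frac{CL^4\kappa}{\epsilon^2t}.$$
For every $W\succeq0$, positivity of $M$ gives
$$\langle\xi,\mathcal BW\rangle\le\langle\mathcal BX,\mathcal BW\rangle\le\sqrt2\,\|\mathcal BX\|\,\|q(W)\|.$$
If $Wx=0$, the left side equals $\langle\phi(z)-3\delta\omega,q(W)\rangle+2\epsilon\operatorname{tr}W$. The claim follows with $\Delta=\sqrt2\|\mathcal BX\|$. ∎

## A Proofs for Section 2

### A.1 Proof of Theorem 2.1

Orthogonality of characters gives (2) and $\kappa=\operatorname{en}(\Omega)/n^3$. The matrices $P$ and $P'$ are convolutions. Their eigenvalues are $|\Omega\cap(\Omega+v)|/n$ and $|\Omega\cap(v-\Omega)|/n$ respectively, for $v\in\mathbb Z_N^d$. This gives the stated gap. Sufficiency then follows from Step 3 of Sec. A.2.

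Suppose $\operatorname{ov}(\Omega)\to1$ along a subsequence. Complete the corresponding partial translation or reflection to a permutation of $\Omega$. For a reflection, compose it with complex conjugation. The resulting isometry satisfies $|u_k^*Ou_k|\ge2\operatorname{ov}(\Omega)-1$ for all $k$. It is either conjugate-linear or has trace $o(n)$, so by (12) below it is a hidden symmetry. Both conditions are therefore necessary by Thm. 2.2. ∎

### A.2 Proof of Theorem 2.2

*Necessity.* If $\kappa\not\to0$, Thm. 2.4 rules out consistency.

Suppose $O$ is a hidden symmetry. Let $x_0'=O^{-1}x_0$, which has the same law as $x_0$, and let $z'=Ax_0'$. Since $|z_i'|=|(Ou_i)^*g|$,
$$\mathbb E(|z_i|-|z_i'|)^2\le2-2|u_i^*Ou_i|.$$
Take $f(t)=t$. The perturbation $e=|z'|-|z|$ satisfies $\mathbb E\|e\|^2\to0$, and it turns the data of $x_0$ into the unperturbed data of $x_0'$. An estimator consistent in both experiments would force $\mathbb E|x^*Ox|\to1$, a contradiction.

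*Sufficiency.* Assume $\kappa\to0$ and that there is no hidden symmetry. The fourth moments of the uniform law on the sphere give
$$\mathbb E|x^*Ox|\le\frac{|\operatorname{tr}O|}n+\sqrt{\frac2n}\quad(O\text{ linear}),\qquad\mathbb E|x^*Ox|\le\sqrt{\frac2n}\quad(O\text{ conjugate-linear on }\mathbb C^n).\tag{12}$$

**Step 1: the gap of $P$.** For $s\in\mathbb F^m$ with all $|s_i|\le1$, let $Z=n\operatorname{av}_is_iu_iu_i^*$. This is a contraction with $\|Z\|_F^2=n\langle s,Ps\rangle$. Write its polar decomposition as $Z=O|Z|$, with $O$ unitary. Then
$$\operatorname{av}_i|u_i^*Ou_i|\ge\frac{\operatorname{tr}|Z|}n\ge\langle s,Ps\rangle,\qquad\Big|\frac{\operatorname{tr}O}n-\operatorname{av}_is_i\Big|^2\le\frac{\|O-Z\|_F^2}n\le1-\langle s,Ps\rangle.\tag{13}$$

Let $\operatorname{cut}(T)=\sum_{i\in T,j\notin T}P_{ij}$. For $s=2\cdot1_T-1$ we have $1-\langle s,Ps\rangle=4\operatorname{cut}(T)/m$. Fix $\alpha\in(0,\frac13]$. By (12) and (13), there is $h\in(0,1]$ such that, for all but finitely many designs,
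$$\operatorname{cut}(T)\ge hm\qquad\text{whenever }\alpha m\le|T|\le(1-\alpha)m.$$

Let $T$ be a largest set, possibly empty, with $|T|\le m/2$ and $\operatorname{cut}(T)\le h|T|$. Then $|T|<\alpha m$. Put $S=T^c$, and take a nonempty $U\subset S$ with $|U|\le|S|/2$.

We have $\operatorname{cut}(T\cup U)\ge h|T\cup U|$. This follows from maximality if $|T\cup U|\le m/2$, and from the last display otherwise. Subtracting $\operatorname{cut}(T)$ gives
$$\sum_{i\in U,\ j\in S\setminus U}P_{ij}\ge h|U|.$$
Cheeger's inequality [19] states that a reversible chain with conductance at least $h$ has spectral gap at least $h^2/2$. Apply it to $P$ restricted to $S$, with exits turned into loops. This proves the first part of (5) with $\delta=h^2/2$.

**Step 2: the gap of $P'$.** Let $\mathbb F=\mathbb C$. The matrix $Z=n\operatorname{av}_is_iu_iu_i^T$ is a contraction with $\|Z\|_F^2=n\langle s,P's\rangle$. As in (13), its polar factor composed with conjugation is a conjugate-linear isometry $O$ with $\operatorname{av}_i|u_i^*Ou_i|\ge\langle s,P's\rangle$. By (12), there is $\alpha_0>0$ such that eventually
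$$\langle s,P's\rangle\le1-2\alpha_0\qquad\text{whenever all }|s_i|\le1.\tag{14}$$

Take $\alpha\le\alpha_0$, and $S$ from Step 1. Suppose that along a subsequence $\|1_Sr\|=1$ and $\langle r,(I-P')r\rangle\to0$. We round $r$ as in [20]. If $o_{ij}$ is the phase of $P'_{ij}$, then
$$\langle r,(I-P')r\rangle=\frac1{2m}\sum_{i,j}P_{ij}|r_i-o_{ij}r_j|^2\ge\langle|r|,(I-P)|r|\rangle.$$
By Step 1, $|r|$ is asymptotically constant on $S$. So $|r_i|\ge\frac12$ for all but $o(m)$ indices in $S$.

The map $r_i\mapsto s_i=r_i/\max(|r_i|,\frac12)$ is 2-Lipschitz and commutes with phases. Hence $\langle s,P's\rangle\ge\|s\|^2-o(1)\ge1-\alpha-o(1)$, contradicting (14).

Thus, in either field, for every small $\alpha>0$ there is $\delta>0$ such that the designs eventually have gap $(\delta,\alpha)$.

**Step 3: consistency.** If $\tilde\mu<\mu$, Thm. 2.3 gives $\limsup\mathbb E\theta\le C\sqrt\alpha$.

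If $\tilde\mu=\mu$, regard the same data as coming from the link $f(t)+\sigma\mu t^2$ with perturbation $e-\sigma\mu|z|^2$. This link is regular uniformly in $\sigma\in(0,1]$. Thm. 2.3 gives $\limsup\mathbb E\theta\le C(\sigma/\delta+\sqrt\alpha)$. Let $\sigma\to0$.

In both cases, letting $\alpha\to0$ finishes the proof. ∎

### A.3 Proof of Theorem 2.4

Rescale to $\tilde\mu=1$ and keep the notation of Sec. 3.2. Now $\tau=\eta(z)$, where $\eta$ is a polynomial that is bounded above and satisfies $\mathbb E\eta(\gamma)\le0$. In terms of the original $\tilde\mu$,
$$p_3(\gamma)=-\tfrac{3+\tilde\mu}{\tilde\mu}(\gamma^3-3\gamma)\quad(\mathbb F=\mathbb R),\qquad p_3(\gamma)=-\tfrac{1+\tilde\mu}{\tilde\mu}\gamma(|\gamma|^2-2)\quad(\mathbb F=\mathbb C).$$
Lemma 3.2 therefore gives $c\kappa\le\mathbb E|b|^2\le C\kappa$.

We use Hölder's inequality with two standard facts, for fixed exponents $k$:

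- A vector-valued Gaussian polynomial of bounded degree has $L^k$ norm at most a constant times its $L^2$ norm.
- For large $n$, the $L^k$ norm of $|x_0|^{-1}-1$ is $O(n^{-1/2})$.

We may take $n$ large because $C/n\le\kappa\le1$. In particular, $\mathbb E\|e'\|^2\le C/n$.

The error $V$ maximizes $J(U)=2\langle\tau+e',\mathcal AU\rangle-\|\mathcal AU\|^2$ over all $U$ for which $xx^*+U$ is feasible. Moreover,
$$2\langle\tau,\mathcal AU\rangle-2\|\mathcal AU\|^2-\|e'\|^2\le J(U)\le2\langle\tau,\mathcal AU\rangle+\|e'\|^2.$$
Since $\langle\tau,q(W)\rangle\le C\theta$, inequality (9) gives
$$\mathbb EJ(V)\le C\big(\mathbb E\theta+\sqrt{\kappa\,\mathbb E\theta}+1/n\big).\tag{15}$$

For a competitor, let $b_\perp=(I-xx^*)b$, $w=Ab_\perp$ and
$$U=\frac{(x+\vartheta b_\perp)(x+\vartheta b_\perp)^*}{1+\vartheta^2|b_\perp|^2}-xx^*,\qquad\vartheta\in(0,1].$$
Put $d_i=|w_i|+|b|$. Expanding gives
$$\big|(\mathcal AU)_i-2\vartheta\operatorname{Re}(\bar{\hat z}_iw_i)\big|\le C\vartheta^2(1+|\hat z_i|)^2d_i^2.\tag{16}$$
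Since $|w_i|\le|a_i^*b|+|\hat z_i||b|$, the $L^k$ norm of $d_i$ is at most $C\nu_i$, where $\nu_i^2=\mathbb E|a_i^*b|^2+\kappa$. By (2), $\operatorname{av}_i\nu_i^2\le C\kappa$.

We also have $\nu_i\le C$. Indeed, by (17) below, the covariance matrix of $(p(z_j))_j$ is the entrywise product of $G$ with a positive semidefinite matrix whose diagonal is bounded. Its norm is therefore at most $Cm/n$. Finally, $a_i^*b=\frac nm\sum_jG_{ij}p(z_j)$, and the squared moduli of these coefficients sum to $n/m$.

Using these bounds in (16),
$$\mathbb EJ(U)\ge4\vartheta\,\mathbb E\big[|b_\perp|^2/|x_0|\big]-C\vartheta^2\kappa-C/n.$$
Here $|b_\perp|^2=|b|^2-\langle\tau,|z|^2\rangle^2/|x_0|^2$. By Lemma 3.2(a), the expectation on the right is at least $c\kappa-C/n$. A small constant $\vartheta$ thus gives $\mathbb EJ(V)\ge\mathbb EJ(U)\ge c\kappa-C/n$. When $\kappa\ge C/n$ with $C$ large, comparison with (15) yields $\mathbb E\theta\ge c\kappa$. ∎

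## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

We can write $z_j=\bar G_{ij}z_i+(1-|G_{ij}|^2)^{1/2}\gamma$, with $\gamma$ independent of $z_i$. A radial function has no Hermite component of degree one. Mehler's formula therefore gives
$$|\operatorname{Cov}(\eta(z_i),\eta(z_j))|\le|G_{ij}|^2\operatorname{Var}(\eta(\gamma)).$$
Averaging proves (a).

In (b), $p$ and its Hermite components $p_k$ commute with multiplication by scalars of modulus one. Only odd $k$ occur, and $p_1=0$ by assumption. Mehler's formula gives
$$\mathbb E\,\overline{p(z_i)}\,p(z_j)=\bar G_{ij}\sum_{k=3,5,\dots}|G_{ij}|^{k-1}\,\mathbb E|p_k(\gamma)|^2.\tag{17}$$
Hence
$$\mathbb E|\operatorname{av}_ip(z_i)a_i|^2=\sum_{k=3,5,\dots}\mathbb E|p_k(\gamma)|^2\cdot n\operatorname{av}_{i,j}|G_{ij}|^{k+1}.$$
The last factor lies in $[0,\kappa]$ and equals $\kappa$ for $k=3$. ∎

### B.2 Proof of Lemma 3.3

Given $W\succeq0$, let $h$ be a centered Gaussian vector with covariance $W$ in the real case, and a circular one with covariance $2W$ in the complex case. Then $w_i=\operatorname{Re}a_i^*h$ satisfies $\mathbb Ew_i^2=q(W)_i$ and $\mathbb Ew_i^4=3q(W)_i^2$. Also $\mathbb E|h|^2\le2\operatorname{tr}W$. Therefore
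$$\Xi\le\sup_{h\in\mathbb F^n}\Big\{\operatorname{av}_i\big(\chi_iw_i^2-\tfrac\vartheta3w_i^4\big)-\tfrac\vartheta2|h|^2\Big\}.$$
By regularity, there is $H\le C\ell^C$ with $\mathbb E\chi_i^21_{\{|\chi_i|>H\}}\le\kappa$. With $H'=3H/\vartheta$,
$$\chi_iw_i^2-\tfrac\vartheta3w_i^4\le\chi_i\min(w_i^2,H')+\vartheta^{-1}\chi_i^21_{\{|\chi_i|>H\}}.$$

We use the contraction principle with an offset [21]. For iid signs $\varepsilon_i$, any function $\Phi$, and $L_i$-Lipschitz functions $\varphi_i$,
$$\mathbb E\sup_h\Big\{\Phi(h)+\sum_i\varepsilon_i\varphi_i(w_i)\Big\}\le\mathbb E\sup_h\Big\{\Phi(h)+\sum_i\varepsilon_iL_iw_i\Big\}.$$
Condition on $g$ and symmetrize, replacing $\chi_i$ by $2\varepsilon_i\chi_i$. Since $\min(w^2,H')$ is $2\sqrt{H'}$-Lipschitz, contraction gives
$$\mathbb E\Xi\le\frac\kappa\vartheta+\mathbb E\sup_h\Big\{4\sqrt{H'}\operatorname{av}_i\varepsilon_i|\chi_i|w_i-\frac\vartheta2|h|^2\Big\}=\frac\kappa\vartheta+\frac{8H'}\vartheta\cdot\frac nm\,\mathbb E\chi_1^2.$$
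As $n/m\le\kappa$, the lemma follows. ∎

### B.3 Proof of Lemma 3.4

Both sides are additive over the columns of $Y$ and continuous in the Gaussian Sobolev norm. So we may assume that $Y$ is a vector-valued polynomial. Put $v=AY$ and $\mathcal D=\mathbb E|\nabla Y|^2$, so that $q(X)=|v|^2$.

Let $\mathcal U_i$ be a real orthonormal basis of $\mathbb Fu_i$. It has one or two elements. Let $\nabla_i$ be the gradient along this subspace. For $u\in\mathcal U_i$ and $u'\in\mathcal U_j$ we have $|u\cdot u'|\le|G_{ij}|$. By (2), every function $\varphi$ satisfies
$$n\operatorname{av}_j|\nabla_j\varphi|^2=|\nabla\varphi|^2.\tag{18}$$

For $i\notin B$, fix the component of $g$ orthogonal to $\mathbb Fu_i$ and expand $v_i$ in Hermite polynomials of $z_i$:
$$v_i=w_i+\lambda_i+\rho_i,\qquad\lambda_i=z_ir_i+\bar z_ir_i'=\sum_{u\in\mathcal U_i}(u\cdot g)\,r_{i,u}.$$
The coefficients $w_i,r_i,r_i',r_{i,u}$ depend only on the fixed component, and $\rho_i$ collects the degrees two and higher. In the real case $r'=0$. For $i\in B$, set $\rho_i=v_i$ and let all other terms be zero.

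The three terms are orthogonal in $L^2$. Bessel's inequality gives
$$\mathbb E(|r_i|^2+|r_i'|^2)\le\mathbb E|v_i|^2,\qquad\operatorname{av}_i\mathbb E|\nabla r_i|^2\le\operatorname{av}_i\sum_u\mathbb E|\nabla r_{i,u}|^2\le\mathcal D.\tag{19}$$

**1. Bounding the remainder.** For $i\notin B$,
$$\mathbb E|\rho_i|^2\le\mathbb E|\nabla_i^2v_i|^2=n\sum_{u,u'\in\mathcal U_i}\mathbb E\,|u_i^*\partial_u\partial_{u'}Y|^2.$$
Consider the tensors $u_i\otimes u\otimes u'$ with $i\notin B$ and $u,u'\in\mathcal U_i$. By Cauchy–Schwarz, each absolute row sum of their Gram matrix is at most
$$4\sum_j|G_{ij}|^3\le4\frac mn\sqrt{\kappa_i}\le4\frac mn\sqrt t.$$
Hence $\mathbb E\|1_{B^c}\rho\|^2\le4\sqrt t\,\mathbb E|\nabla^2Y|^2$. If $Y$ has pure Hermite degree $k$, it follows that
$$\mathbb E\|1_{B^c}\rho\|^2\le\min(1,4\sqrt t\,k^2)\,\mathbb E|Y|^2\le2t^{1/4}k\,\mathbb E|Y|^2=2t^{1/4}\mathcal D.$$
The map $Y\mapsto\rho_i$ preserves total Hermite degree, so this bound adds over degrees. For general $Y$ we conclude that
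$$\mathbb E\|\rho\|^2\le2\mathcal R.\tag{20}$$

**2. Bounding the form.** Since $\phi$ is radial, the cross terms vanish in
$$\mathbb E\,\phi(z_i)|w_i+\lambda_i|^2=\mathbb E\phi(\gamma)\,\mathbb E|w_i|^2+\mathbb E[|\gamma|^2\phi(\gamma)]\,\mathbb E(|r_i|^2+|r_i'|^2)\le-\mathbb E|w_i|^2.$$
By Cauchy–Schwarz and (20), restoring $\rho$ costs at most $3L(2\mathcal R\,\mathbb E|Y|^2)^{1/2}$. Thus
$$\mathbb E\langle\phi(z),|v|^2\rangle\le-\mathbb E\|w\|^2+\epsilon\,\mathbb E|Y|^2+\frac{9L^2}{2\epsilon}\mathcal R.\tag{21}$$

**3. Comparing the slopes.** For $u\in\mathcal U_i$ and $u'\in\mathcal U_j$, two Gaussian integrations by parts give
$$\mathbb E\big[(u\cdot g)\bar r_{i,u}\,(u'\cdot g)r_{j,u'}\big]=(u\cdot u')\,\mathbb E\bar r_{i,u}r_{j,u'}+\mathbb E\big[\partial_{u'}\bar r_{i,u}\,\partial_ur_{j,u'}\big].$$
Summed over $u$ and $u'$, the first terms on the right give $\bar G_{ij}\mathbb E\bar r_ir_j+G_{ij}\mathbb E\bar r_i'r_j'$.

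Let $\Pi$ be the orthogonal projection onto the range of $A$. Then $\|\Pi\lambda\|^2=n\operatorname{av}_{i,j}G_{ij}\bar\lambda_i\lambda_j$. Bounding each product of derivatives by half the sum of their squared moduli, we obtain
$$\mathbb E\|\Pi\lambda\|^2\le\mathbb E\langle r,Pr\rangle+\mathbb E\langle r',P'r'\rangle+n\operatorname{av}_{i,j}|G_{ij}|\sum_u\mathbb E|\nabla_jr_{i,u}|^2.$$
By Hölder's inequality and (18),
$$n\operatorname{av}_j|G_{ij}||\nabla_j\varphi|^2\le\big(n\operatorname{av}_j|G_{ij}|^4|\nabla_j\varphi|^2\big)^{1/4}|\nabla\varphi|^{3/2}\le\kappa_i^{1/4}|\nabla\varphi|^2.$$
Only indices $i\notin B$ contribute, so by (19) the derivative term is at most $t^{1/4}\mathcal D$.

Next, $\mathbb E\|\lambda\|^2=\mathbb E(\|r\|^2+\|r'\|^2)$. Since $v$ lies in the range of $A$, we also have $\|\lambda-\Pi\lambda\|\le\|w+\rho\|$. Therefore
$$\mathbb E\langle r,(I-P)r\rangle+\mathbb E\langle r',(I-P')r'\rangle\le\mathbb E\|w\|^2+3\mathcal R.$$
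Let $\hat r$ be the mean of $r$ over $S$, so $|\hat r|^2\le2\|r\|^2$. Using (5) on $S$ and (19) off $S$ gives
$$\mathbb E\big(\|r-\hat r\|^2+\|r'\|^2\big)\le\delta^{-1}\big(\mathbb E\|w\|^2+3\mathcal R\big)+4\,\mathbb E\langle\omega,|v|^2\rangle.\tag{22}$$

**4. Alignment with the signal.** Since $A$ is an isometry,
$$|(I-xx^*)Y|\le|Y-\hat rx_0|\le\|w+\rho\|+\|z(r-\hat r)\|+\|\bar zr'\|.$$
Gaussian integration by parts gives $\mathbb E|z_i\varphi|^2\le2\mathbb E|\varphi|^2+4\mathbb E|\nabla_i\varphi|^2$. Apply this to $\varphi=r_i-\hat r$, noting that $\nabla_ir_i=0$. By (18) and (19),
$$\operatorname{av}_i\mathbb E|\nabla_i\hat r|^2=\mathbb E|\nabla\hat r|^2/n\le2\mathcal D/n.$$
If $t\ge1/n$, this is at most $2\mathcal R$. If $t<1/n$, then $B=[m]$ and $\hat r=0$. In either case,
$$\mathbb E\|z(r-\hat r)\|^2\le2\,\mathbb E\|r-\hat r\|^2+8\mathcal R.$$
Also $\mathbb E\|\bar zr'\|^2=\mathbb E\|r'\|^2$. Together with (20) and (22), these bounds give
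$$\delta\,\mathbb E|(I-xx^*)Y|^2\le9\,\mathbb E\|w\|^2+48\mathcal R+24\delta\,\mathbb E\langle\omega,|v|^2\rangle.$$
Divide by $9$ and add (21). The lemma follows because $\delta/9=4\epsilon$, $|(I-xx^*)Y|^2=\operatorname{tr}X-x^*Xx$, and $48/9\le L^2/(2\epsilon)$. ∎

### B.4 Proof of Lemma 3.5

**1. Construction.** For $s>0$, let
$$\psi(s)=\frac1{e^{\beta s}-1},\qquad\Theta(s)=\int_s^\infty\psi^2.$$
Set $\Theta=+\infty$ for $s\le0$. This function is convex, nonnegative, smooth on $(0,\infty)$, and diverges at $0$. Define
$$\zeta(g)=\arg\min_{\zeta\in\mathcal H}\Big\{\tfrac12\|\zeta-\xi(g)\|^2+\tfrac1n\operatorname{tr}\Theta(-\mathcal B^*\zeta)\Big\},\qquad M=-\mathcal B^*\zeta,\qquad Y=\frac{\psi(M)}{\sqrt n}.$$
Then $M\succ0$. Stationarity reads $\xi-\zeta=\mathcal BX$, so this $M$ agrees with the one in the statement.

Proximal maps of closed convex functions are 1-Lipschitz, so $\zeta$ is $2L/\sqrt n$-Lipschitz. Because $\xi$ is bounded, $M$ stays in a compact set of positive definite matrices. Hence $Y$ is bounded and Lipschitz.

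**2. Bounding $\operatorname{tr}(MX)$.** Let $s_k$ be the eigenvalues of $M$, with orthonormal eigenvectors $b_k$, and put $\psi_k=\psi(s_k)$. We always have $s\psi(s)\le1/\beta\le1$. For $s\ge\epsilon/2$, the choice of $\beta$ gives $\psi(s)\le\kappa$. Splitting the sum at $\epsilon/2$,
$$\operatorname{tr}(MX)=\frac1n\sum_ks_k\psi_k^2\le\frac\epsilon2\operatorname{tr}X+\kappa.$$

**3. Bounding the gradient.** Fix a point where $\zeta$ is differentiable, and freeze the vectors $b_k$ there. Put
$$N_{kl}=1+\operatorname{av}_i|a_i^*b_k|^2|a_i^*b_l|^2.$$
The functional $\zeta\mapsto b_k^*(\mathcal B^*\zeta)b_l$ has norm at most $\sqrt{N_{kl}}$. Treating its real and imaginary parts separately, we get
$$|\nabla(b_k^*Mb_l)|^2\le8L^2N_{kl}/n.$$
In this basis, the derivative of $\psi(M)$ is the derivative of $M$ multiplied entrywise by the divided differences of $\psi$. For $s<s'$,
$$0\le\frac{\psi(s)-\psi(s')}{s'-s}\le\beta\,\psi(s)\big(1+\psi(s')\big),$$
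and the same bound holds in the limit $s'=s$. Therefore
$$|\nabla Y|^2\le\frac{24L^2\beta^2}{n^2}\sum_{k,l}\big(\psi_k^2+\psi_l^2+\psi_k^2\psi_l^2\big)N_{kl}.$$
By (2), $\sum_lN_{kl}=2n$. Moreover $\sum_k\psi_k^2=n\operatorname{tr}X$, and
$$\sum_{k,l}\psi_k^2\psi_l^2N_{kl}=n^2\big((\operatorname{tr}X)^2+\|q(X)\|^2\big)\le2n^2\|\mathcal BX\|^2.$$
All powers of $n$ cancel, leaving $|\nabla Y|^2\le96L^2\beta^2(\operatorname{tr}X+\|\mathcal BX\|^2)$. ∎
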